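# A Cube-Root Law for the Width of Over-parameterized Deep Equilibrium Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep equilibrium model (DEQ) computes its features as the fixed point of one weight-tied layer. Convergence proofs for DEQs require that the initial Gram matrix of the $n$ inputs retain the least eigenvalue $\lambda_*$ of its infinite-width limit. Ling et al. (2023) proved this for ReLU DEQs of width $\tilde O(n^2\lambda_*^{-2})$. We show that the optimal exponent of $1/\lambda_*$ is exactly $1/3$. We construct data whose Gram matrix is singular until the width reaches $\tilde\Omega(n\lambda_*^{-1/3})$. Conversely, for every data set, width $\tilde O(\min\{n^2\lambda_*^{-1/3},\ n\lambda_*^{-1/3}+\mathrm{poly}(n)\})$ gives a spectral approximation of the limit. For a single random ReLU layer we obtain the optimal width $\tilde\Theta(n\lambda_*^{-1/3})$, improving the matrix Chernoff bound $\tilde O(n/\lambda_*)$. The main tool is a dimension-free inequality between a transport norm and the kernel norm.

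## 1 INTRODUCTION

Deep equilibrium models (Bai et al., 2019) replace a stack of layers by the solution of a fixed-point equation. Ling et al. (2023) analyzed gradient descent on ReLU DEQs through the least eigenvalue $\lambda_0$ of the Gram matrix of the initial equilibria. Their central estimate is that $\lambda_0\ge m\lambda_*/2$ once the width $m$ is of order $n^2\lambda_*^{-2}$, up to a logarithm. The eigenvalue $\lambda_*$ is small whenever some inputs are close, so its exponent can dominate this requirement. We determine how far the exponent can be reduced.

We start with an obstruction. On a cluster of inputs of diameter $t$, only about $mt$ neurons change sign. The other neurons act linearly, even through infinitely many layers. Full rank can therefore require $mt$ to be of order $n$, while such a cluster can have $\lambda_*$ of order $t^3$. This gives the lower bound $n\lambda_*^{-1/3}$.

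Most of the paper shows that no data set forces a larger exponent. The usual argument bounds the leverage of a neuron by its squared norm divided by $\lambda_*$. A neuron is also a Lipschitz function of the input, and we prove that every such function has leverage $\tilde O(n\lambda_*^{-1/3})$. We then carry this gain through weight sharing and infinite depth.

### 1.1 Related Work

**Over-parameterized DEQs.** The closest work is Theorem 2 of Ling et al. (2023). Truong (2023) obtains the same width for other activations. Gao et al. (2022) treat an architecture whose least eigenvalue is controlled by an explicit layer. Gao et al. (2023) study the infinite-width limit.

**One random layer.** Matrix Chernoff bounds give width $\tilde O(n/\lambda_*)$ (Oymak and Soltanolkotabi, 2020; Nguyen, 2021; see Tsipory et al., 2026, for a recent use). We know of no better bound in terms of $n$ and $\lambda_*$. For random Fourier features with ridge parameter $\lambda$, the analogous bound $n/\lambda$ is essentially tight (Avron et al., 2017).

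Becchetti et al. (2026) study the rank of one layer in terms of the angular separation $\theta$, and prove $\lambda_*\gtrsim\theta^3/\log^{3/2}n$. Our example uses the same cubic scaling. Separation does not determine $\lambda_*$, however: an isolated close pair has $\lambda_*\asymp\theta^2$.

**Techniques.** Lemma 1 extends Vybíral's (2020) variant of the Schur product theorem, which is its case $f=1$. Vayer and Gribonval (2023) give other comparisons of transport and kernel norms. The cancellation in Appendix D is modeled on commutator estimates for Riesz energies (Serfaty, 2020). Lemma 7 is the Gaussian conditioning argument of Bolthausen (2014), which Ling et al. also use. Deleting neurons to gain independence is the standard cavity idea.

### 1.2 Contributions

1. We show that width $\tilde\Omega(n\lambda_*^{-1/3})$ is necessary, even for $\lambda_0>0$.
2. We improve the sufficient width from $\tilde O(n^2\lambda_*^{-2})$ to $\tilde O(n^2\lambda_*^{-1/3})$, under the same assumptions and with a stronger conclusion.
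3. We match the lower bound in both $n$ and $\lambda_*$, up to logarithms. This holds for DEQs when $\lambda_*$ is below a fixed negative power of $n$, and for one layer at every $\lambda_*$.

## 2 PRELIMINARIES

**Notations.** We write $\|v\|_A^2=v^\top Av$, and $\pm A\preceq B$ for $-B\preceq A\preceq B$. The Hadamard product is $\odot$, and scalar functions act entrywise. The ReLU is $\phi$. The positive constants $c,C$, and those implied by $\asymp$, depend only on the parameter $\sigma$ below.

### 2.1 Problem Setup

For inputs $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ with $n\ge2$, the features $Z=[z_1,\dots,z_n]\in\mathbb R^{m\times n}$ solve
$$Z=\phi(WZ+UX).$$
The predictions are $a^\top Z$. Put $G=Z^\top Z$ and $\lambda_0=\lambda_{\min}(G)$. We keep the assumptions of Ling et al. throughout.

**Assumption 1.** The weights $W_{ij}\sim\mathcal N(0,2\sigma^2/m)$ and $U_{ij}\sim\mathcal N(0,2/d)$ are independent, and $0\le\sigma^2<1/8$.

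**Assumption 2.** Each input has norm $\sqrt d$, and no two inputs are parallel.

Let $\kappa=(1+2\sqrt2\sigma)/2<1$. With probability $1-e^{-cm}$ we have $\|W\|_2\le\kappa$, and then $Z$ exists and is unique. The case $\sigma=0$ is one random layer.

### 2.2 The Population Gram Matrix

For $A\succeq0$, let $\mathcal K(A)=2\,\mathbb E\,\phi(h)\phi(h)^\top$ with $h\sim\mathcal N(0,A)$. If $A_{ij}=\ell_i\ell_jR_{ij}$ with $\ell_i>0$ and $R_{ii}=1$, then
$$\mathcal K(A)_{ij}=\ell_i\ell_jQ(R_{ij}),\qquad Q(x)=\frac{\sqrt{1-x^2}+(\pi-\arccos x)x}{\pi}=\sum_{r\ge0}q_rx^r .$$
Here $q_0=1/\pi$, $q_1=1/2$, $q_r\asymp r^{-5/2}$ for even $r\ge2$, and the other coefficients vanish (Daniely et al., 2016). Also $Q(1)=Q'(1)=1$.

Let $T=X^\top X/d$. The population Gram matrix $K$ solves
$$K=\mathcal K(\Sigma),\qquad \Sigma=T+\sigma^2K .$$
Ling et al. show that $\lambda_*=\lambda_{\min}(K)>0$. The correlation matrix $R_*$ of $\Sigma$ satisfies
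$$R_*=(1-\sigma^2)T+\sigma^2Q(R_*),\qquad K=Q(R_*)/(1-\sigma^2).\tag{1}$$

## 3 MAIN RESULTS

### 3.1 A Necessary Width

Let $H$ be the Gram matrix of the gradients of the $n$ predictions with respect to $(W,U,a)$.

**Theorem 1.** For every $n\ge4$ and $0<\lambda\le c$, there are inputs satisfying Assumption 2 with $\lambda_*=\lambda$ such that, for all $m\ge n$,
$$\mathbb P(\|W\|_2\le\kappa,\ \lambda_0>0)\le\frac{Cm\lambda^{1/3}\sqrt{\log n}}{n},\qquad 
\mathbb P(\|W\|_2\le\kappa,\ H\succ0)\le Cm\lambda^{1/3}\sqrt{\log n}.$$

For $m<n$, the matrix $G$ is always singular. Any positive lower bound on $\lambda_0$ therefore requires width $\Omega(n\lambda_*^{-1/3}/\sqrt{\log n})$. By the second inequality, basing the Polyak–Łojasiewicz inequality on $\lambda_{\min}(H)$ cannot improve the exponent. The proof is in Appendix B.

### 3.2 Sufficient Widths

Fix a failure probability $\delta\in(0,1)$ and set $\Lambda=\log\frac{2nm}{\lambda_*\delta}$.

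**Theorem 2.** Let $0<\varepsilon\le1/2$, and suppose that one of the following holds:

- (i) $\sigma=0$ and $m\ge C\varepsilon^{-2}\Lambda^3\,n\lambda_*^{-1/3}$;
- (ii) $m\ge C\varepsilon^{-2}\Lambda^8\,n^2\lambda_*^{-1/3}$;
- (iii) $m\ge C\varepsilon^{-2}\Lambda^7\,n\lambda_*^{-1/3}+(Cn\Lambda^2/\varepsilon)^{100}$.

Then, with probability at least $1-\delta$,
$$(1-\varepsilon)K\preceq G/m\preceq(1+\varepsilon)K .$$
In particular, $\lambda_0\ge m\lambda_*/2$.

Part (ii) shows that $1/3$ is the exact exponent. Parts (i) and (iii) match Theorem 1 up to logarithms when $\sigma=0$ or $\lambda_*\le n^{-300}$. We have not optimized this power of $n$. In the remaining range, our bounds differ by at most a factor $\tilde O(n)$.

## 4 ANALYSIS AT INITIALIZATION

### 4.1 Bound between the transport norm and the kernel norm

Let $\rho_{ij}=\sqrt{1-(R_*)_{ij}^2}$. This is a metric, since it equals $\|u_iu_i^\top-u_ju_j^\top\|_F/\sqrt2$ for unit vectors $u_i$ with Gram matrix $R_*$.

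**Definition 1.** The *atoms* are the vectors $e_i$ and $(e_i-e_j)/\rho_{ij}$ in $\mathbb R^n$. The Kantorovich–Rubinstein norm $\|v\|_{\rm KR}$ is the minimum of $\|\theta\|_1$ over all decompositions $v=\sum_\alpha\theta_\alpha\alpha$ into atoms. A family $(w_i)$ of numbers or vectors is *$b$-regular* if $\|w_i\|\le b$ and $\|w_i-w_j\|\le b\rho_{ij}$ for all $i,j$.

A $b$-regular family satisfies $\|\sum_iv_iw_i\|\le b\|v\|_{\rm KR}$. By duality, $\|v\|_{\rm KR}$ is the maximum of $v^\top w$ over 1-regular $w\in\mathbb R^n$.

**Theorem 3.** With $L=Cn\Lambda\lambda_*^{-1/3}$, every $v\in\mathbb R^n$ satisfies $\|v\|_{\rm KR}^2\le L\|v\|_K^2$. Equivalently, $w^\top K^{-1}w\le L$ for every 1-regular $w$.

*Sketch of Proof.* We split $w$ into components of size about $t$ at dyadic scales $t$. A rank argument shows that each component pairs with $v$ to at most $\sqrt{n/t}\,\|v\|_K$, up to a logarithm. The remainder below scale $t$ contributes about $t\sqrt n\,\|v\|_2$. The two bounds balance at $t=\lambda_*^{1/3}$. Appendix C has the full proof.

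Suppose $\sigma>0$. Then $(R_*)_{ij}\ge-1+\sigma^2$ by (1), and $K\succeq q_1\Sigma$. Hence
$$\sigma^2K\preceq\Sigma\preceq2K,\qquad \rho_{ij}\asymp\|e_i-e_j\|_K\ge\sqrt{\lambda_*}\quad(i\neq j),\qquad \|v\|_K\le C\|v\|_{\rm KR}.\tag{2}$$

### 4.2 Bound between perturbed and unperturbed kernel equations

The next result shows that infinite depth amplifies a sampling error by only a logarithm.

**Theorem 4.** Let $\sigma>0$, $s\in[0,\sigma^2]$ and $\gamma\le c/\Lambda$. Let $E$ be symmetric, with $\pm E\preceq\gamma K$ and $|\alpha^\top E\beta|\le\gamma/\sqrt L$ for all atoms $\alpha,\beta$. If $\Sigma+s\Delta\succeq0$ and
$$K+\Delta=\mathcal K(\Sigma+s\Delta)+E,$$
then $\pm\Delta\preceq C\Lambda\gamma K$.

The proof is in Appendix D.

### 4.3 Bound between empirical and Gaussian averages

For $\sigma>0$, we connect the DEQ to a model with independent neurons. Let $\Xi$ be independent of $(W,U)$, with i.i.d. $\mathcal N(0,2K)$ rows. For $s\in[0,\sigma^2]$, define
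$$Z_s=\phi\big(\sqrt s\,\sigma^{-1}WZ_s+J_s\big),\qquad J_s=UX+\sqrt{\sigma^2-s}\;\Xi,$$
$$G_s=Z_s^\top Z_s/m,\qquad A_s=\Sigma+s(G_s-K),\qquad E_s=G_s-\mathcal K(A_s).$$
The rows of $J_s$ have covariance $2(\Sigma-sK)$, and $G_{\sigma^2}=G/m$.

**Theorem 5.** Fix $s$ and $\gamma\in(0,1)$. Suppose that

- (a) $m\ge C\gamma^{-2}\Lambda^5nL$, or
- (b) $m\ge C\gamma^{-2}\Lambda^4L+(Cn\Lambda/\gamma)^{100}$.

With probability at least $1-e^{-50\Lambda}$, all atoms satisfy $|\alpha^\top E_s\beta|\le\gamma/\sqrt L$, and
$$A_s\succeq\Sigma/4\quad\Longrightarrow\quad\pm E_s\preceq\gamma(K+G_s).$$

*Sketch of Proof.* Theorem 3 turns the claim into a restricted isometry estimate. Making that estimate uniform over the tied features costs a factor $n$, which gives (a). For (b), we isolate the neurons close to their kink. Their outputs are almost zero, so they barely influence the network and can be treated as independent. Appendix E has the full proof.

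### 4.4 Proof of Theorem 2

From now on $\nu=e^{-100\Lambda}$, and an error is *negligible* if it is $O(e^{-20\Lambda})$. Under our width conditions, each of $n,m,L,1/\lambda_*,1/\varepsilon,1/\gamma$ is at most $e^\Lambda$.

**The case $\sigma=0$.** It suffices to treat (i). The rows of $Z$ are independent copies of $\phi(h)=(h+|h|)/2$ with $h\sim\mathcal N(0,2T)$.

We have $\big||h_i|-|h_j|\big|\le|h_i\pm h_j|$, and one choice of sign has variance at most $4\rho_{ij}^2$. Also $K\succeq T/2$. So, outside an event of probability $\nu$, the vector $|h|$ is $C\sqrt\Lambda$-regular and $h^\top K^{-1}h\le C(n+\Lambda)$. Theorem 3 then gives $\|K^{-1/2}\phi(h)\|_2^2\le C\Lambda L$.

By Cauchy–Schwarz, discarding the exceptional event changes the second moment of $K^{-1/2}\phi(h)$ negligibly. Lemma 3 completes this case.

**The case $\sigma>0$.** Take $\gamma=c\varepsilon/\Lambda$. Apply Theorem 5 on a uniform grid of $[0,\sigma^2]$ with $\lceil e^{20\Lambda}\rceil$ steps.

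Outside an event of probability $Ce^{-cm}$, we have $\|W\|_2\le\kappa$ and $\|UX\|_F+\|\Xi\|_F\le C\sqrt{mn}$. Contraction then gives $\|Z_s-Z_{s'}\|_F\le C\sqrt{mn|s-s'|}$. Hence $\|G_s-G_{s'}\|_2\le\lambda_*/4$ at adjacent grid points.

Since $A_0=\Sigma$, Theorem 5 gives $K/4\preceq G_0\preceq2K$. Suppose these bounds hold at a grid point $s$. Then $A_s\succeq\Sigma/4$, so $\pm E_s\preceq3\gamma K$. Theorem 4 with $\Delta=G_s-K$ yields $\pm(G_s-K)\preceq\varepsilon K$. This implies $K/4\preceq G_{s'}\preceq2K$ at the next grid point. Induction reaches $s=\sigma^2$, and the total failure probability is below $\delta$. ∎

## 5 CONCLUSION

The width at which a random ReLU DEQ inherits the least eigenvalue of its kernel grows as $\lambda_*^{-1/3}$ in the worst case. Two questions remain. We do not know whether the additive term in Theorem 2(iii) can be removed. Our results also concern initialization only, and do not determine the width needed to control the whole training trajectory.

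## A USEFUL TECHNICAL LEMMAS

**Lemma 1.** For real functions $a_1,\dots,a_n\in L^2$ and $|f|\le1$,
$$\Big|\sum_iv_i\int fa_i^2\Big|^2\le n\sum_{i,j}v_iv_j\langle a_i,a_j\rangle^2 .$$

*Proof.* The sum on the left is the trace of $\sum_iv_i\,a_i\otimes a_i$ composed with multiplication by $f$. It is therefore bounded by the nuclear norm of that operator. The operator has rank at most $n$, and its squared Hilbert–Schmidt norm is the sum on the right. ∎

**Lemma 2.** Let $u_1,\dots,u_n$ be unit vectors with Gram matrix $R$, and let $\omega_1,\dots,\omega_r$ be independent standard Gaussian vectors. Put $a_i=\prod_{l\le r}u_i^\top\omega_l$, and let $\iota_r$ be the first index maximizing $|a_i|$. Then
$$\mathbb E\,a_ia_j=R_{ij}^r,\qquad \mathbb E\big[a_i^2\mathbf 1\{\iota_r=k\}\big]\le e^{-r(1-R_{ik}^2)/3}.$$

*Proof.* The identity follows from independence. The second expectation is at most $\mathbb E|a_ia_k|=(Q(x)+Q(-x))^r$, where $x=R_{ik}$. The series for $Q$ gives
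$$Q(x)+Q(-x)\le\tfrac2\pi+\big(1-\tfrac2\pi\big)x^2\le1-\tfrac13(1-x^2).\qquad∎$$

The next four lemmas are known.

**Lemma 3** (Tropp, 2012). Let $a_1,\dots,a_m\in\mathbb R^n$ be i.i.d., with $\|a_k\|_2^2\le B$ for some $B\ge1$ and $\mathbb Ea_ka_k^\top\preceq I$. For $\varepsilon\le1$, the matrix $\frac1m\sum_ka_ka_k^\top$ is within $\varepsilon$ of its mean in operator norm, except with probability $2ne^{-c\varepsilon^2m/B}$.

**Lemma 4** (Brugiapaglia et al., 2021, Theorem 1.1). Let $Y_1,\dots,Y_m\in[-b,b]^N$ be i.i.d., with $b,L\ge1$ and $\gamma\le c$. Suppose $m\ge Cb^2\gamma^{-2}L\log(eN)\log^2(Lb^2/\gamma)$. Except with probability $2e^{-\gamma^2m/(Lb^2)}$, every $\theta\in\mathbb R^N$ satisfies
$$\Big|\frac1m\sum_k(\theta^\top Y_k)^2-\mathbb E(\theta^\top Y_1)^2\Big|\le C\gamma\Big(\mathbb E(\theta^\top Y_1)^2+\frac{\|\theta\|_1^2}{L}\Big).$$
This is the cited theorem for the set $\{\|\theta\|_1^2\le L,\ \mathbb E(\theta^\top Y_1)^2\le1\}$, extended by homogeneity.

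**Lemma 5** (Vapnik–Chervonenkis; see Boucheron et al., 2005). Take $m\ge2$ i.i.d. samples from $P$ and a class of sets of VC dimension $V\ge1$. Put $\epsilon=(V\log m+x)/m$. Except with probability $e^{-x}$, every set $B$ in the class has empirical frequency within $C(\sqrt{P(B)\epsilon}+\epsilon)$ of $P(B)$. Intersections of $j$ half-spaces in $\mathbb R^{d'}$ have $V\le Cjd'\log(2j)$.

**Lemma 6.** Let $\mu$ be a standard Gaussian measure conditioned on a convex set, let $F$ be 1-Lipschitz, and let $r\ge0$. If $\mu(F\le x+r)\le1/2$, then $\mu(F\le x)\le e^{-r^2/2}\mu(F\le x+r)$.

This follows from the Gaussian isoperimetric inequality for $\mu$ (Bakry and Ledoux, 1996), because the normal distribution function satisfies $\Phi(y-r)\le e^{-r^2/2}\Phi(y)$ for $y\le0$.

## B PROOF FOR SECTION 3.1

Let $d=\lceil n/2\rceil+1$ and $0<t\le1/2$. The inputs are the first $n$ vectors in the list
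$$\sqrt d\,(\cos t\;e_1\pm\sin t\;e_j),\qquad j=2,\dots,d .$$
They satisfy Assumption 2, and $n-d\ge n/5$.

**(1) The least eigenvalue.** The matrix $T^{\odot j}-(\cos t)^{2j}\mathbf 1\mathbf 1^\top$ is block diagonal, with blocks of size at most two. Its diagonal entries are $1-(\cos t)^{2j}$, and its other entries lie in $[-(\cos t)^{2j},0]$. Hence
$$\lambda_{\min}(T^{\odot j})\ge1-2e^{-jt^2}\ge1/2\qquad\text{for }j\ge2/t^2 .$$
By (1), $R_*^{\odot r}$ is the average of $T^{\odot j}\odot Q(R_*)^{\odot(r-j)}$ over $j\sim\mathrm{Bin}(r,1-\sigma^2)$. A Hadamard product with a correlation matrix cannot decrease the least eigenvalue, and $\mathbb P(j\ge r/2)\ge3/4$. Therefore
$$\lambda_*\ge\tfrac38\sum_{r\ge4/t^2}q_r\ge ct^3 .$$
The eigenvalue $\lambda_*$ is continuous in $t$ and tends to zero with $t$. So we can choose $t\le C\lambda^{1/3}$ with $\lambda_*=\lambda$.

**(2) The rank.** Assume $\|W\|_2\le\kappa$ and write $h_{ki}=(WZ+UX)_{ki}$. Let $S$ be the set of neurons that are active on some inputs but not on all. Let $A$ be the set of neurons active on all inputs. Then
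$$(I-W_{AA})Z_A=W_{AS}Z_S+U_AX,$$
and the rows of $Z$ outside $A\cup S$ vanish. Since $I-W_{AA}$ is invertible, $\operatorname{rank}Z\le d+|S|$. Thus $\lambda_0>0$ forces $|S|\ge n/5$.

Suppose $S$ is empty and no $h_{ki}$ is zero. For all nearby parameters, the prediction vector then lies in the row space of $X$. Hence $\operatorname{rank}H\le d<n$.

**(3) The size of $S$.** Fix $k$, and let $z_i'$ be the equilibrium with neuron $k$ held at zero. The input that neuron $k$ would receive is
$$h'_{ki}=g^\top y_i,\qquad y_i=\big(\sqrt{2\sigma^2/m}\,z_i',\ \sqrt{2/d}\,x_i\big).$$
Here $g$ is standard Gaussian, and the $y_i$ depend only on the other rows of $(W,U)$.

If $h'_{ki}\le0$, then $z_i'$ is an equilibrium of the full network. If $h_{ki}\le0$, then $z_i$ is an equilibrium of the reduced network. In either case, uniqueness gives $h_{ki}=h'_{ki}$. So the two numbers have the same sign, and almost surely neither is zero.

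Condition on the other rows, assuming that their part of $W$ has norm at most $\kappa$. Put $D=\max_i\|y_i-y_1\|_2$ and $u=y_1/\|y_1\|_2$. If $D\le1/2$, then $u^\top y_i\ge1/2$ for all $i$. A sign change then requires
$$|g^\top u|\le2\max_i|g^\top(I-uu^\top)y_i| .$$
The two sides are independent, so this has probability at most $CD\sqrt{\log n}$. The same bound is trivial for $D>1/2$.

Contraction gives $D\le C(t+\max_i\|U(x_i-x_1)\|_2/\sqrt m)$. The right side has mean at most $Ct$ when $m\ge n$. Consequently
$$\mathbb E\big[|S|\,\mathbf 1\{\|W\|_2\le\kappa\}\big]\le Cmt\sqrt{\log n}.$$
Markov's inequality proves both claims. ∎

## C PROOF FOR SECTION 4.1

Fix $v$ and a 1-regular $w$. By (1), $\sum_rq_r\|v\|^2_{R_*^{\odot r}}\le\|v\|_K^2$. For each $j\ge0$, there is therefore an integer $r_j\in[2^j,2^{j+1})$ with
$$\|v\|_{R_*^{\odot 2r_j}}\le C2^{3j/4}\|v\|_K .$$

Take unit vectors $u_i$ with Gram matrix $R_*$. Under $\mathbb P_i$, let $\omega_1,\omega_2,\dots$ be i.i.d. with density $(u_i^\top\omega)^2$ relative to the standard Gaussian. The first $r$ terms have density $a_i^2$, with $a_i$ as in Lemma 2. By Lemma 1, every function $f$ of the first $r_j$ terms satisfies
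$$\Big|\sum_iv_i\mathbb E_if\Big|\le C\sqrt n\,2^{3j/4}\|f\|_\infty\|v\|_K .\tag{3}$$

Let $f_j=w_{\iota_{r_j}}$ and $b_j=C\sqrt{\Lambda2^{-j}}$. Lemma 2 and the regularity of $w$ give
$$\mathbb P_i(|f_j-w_i|>b_j)\le ne^{-r_jb_j^2/3}\le\nu .$$
Let $d_j$ be $f_{j+1}-f_j$ clipped to $[-2b_j,2b_j]$. Let $J\ge0$ be the least integer with $2^J\ge\lambda_*^{-2/3}$. Telescoping gives
$$\Big|w_i-\mathbb E_if_0-\sum_{j<J}\mathbb E_id_j\Big|\le b_J+C(J+1)\nu\le Cb_J .$$

Multiply by $v_i$, sum over $i$, and apply (3) to $f_0$ and to each $d_j$. Since $\|v\|_1\le\sqrt{n/\lambda_*}\,\|v\|_K$, we obtain
$$|v^\top w|\le C\sqrt{n\Lambda}\,\big(2^{J/4}+2^{-J/2}\lambda_*^{-1/2}\big)\|v\|_K\le C\sqrt{n\Lambda}\,\lambda_*^{-1/6}\|v\|_K .\qquad∎$$

## D PROOF FOR SECTION 4.2

Put $\eta=\gamma/\sqrt L$. Starting from $D_0=0$, we solve
$$K+D_\tau=\mathcal K(\Sigma+sD_\tau)+\tau E,\qquad 0\le\tau\le1,$$
inside the open set $\|K^{-1/2}DK^{-1/2}\|_2<1/2$.

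Write $A=\Sigma+sD_\tau$ and $A_{ij}=\ell_i\ell_jR_{ij}$. Along such a path, $\Sigma/2\preceq A\preceq3\Sigma/2$ and $\mathcal K(A)\preceq2K$. Comparing $2\times2$ minors and using (2), we get
$$\ell_i\asymp1,\qquad 1-R_{ij}^2\asymp\rho_{ij}^2,\qquad 1-R_{ij}\le C\rho_{ij}^2 .$$

**(1) The linearized equation.** Decompose $\dot D_{ij}=(w_i+w_j)A_{ij}+V_{ij}$ with $V_{ii}=0$, and put $B=A-s\mathcal K(A)$. Differentiating the equation gives
$$(w_i+w_j)B_{ij}+(1-sQ'(R_{ij}))V_{ij}=E_{ij}.$$
This has the unique solution
$$w_i=\frac{E_{ii}}{2(1-s)A_{ii}},\qquad V_{ij}=\frac{F_{ij}}{1-sQ'(R_{ij})},\qquad F_{ij}=E_{ij}-(w_i+w_j)B_{ij}.$$
By the implicit function theorem, the path continues while it stays in the open set.

The atom bounds and (2) show that $(E_{ii})$ is $2\eta$-regular and $(A_{ii})$ is $C$-regular. So $w$ is $C\eta$-regular. Products of regular vectors are regular, so duality and Theorem 3 give
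$$\|w\odot v\|_K\le C\|w\odot v\|_{\rm KR}\le C\eta\|v\|_{\rm KR}\le C\gamma\|v\|_K .$$
Since $A$ and $\pm B$ are at most $CK$, it follows that $\pm(\dot D-V)\preceq C\gamma K$ and
$$F_{ii}=0,\qquad\pm F\preceq C\gamma A,\qquad|\alpha^\top F\beta|\le C\eta\quad\text{for all atoms }\alpha,\beta.\tag{4}$$

**(2) One Hadamard power.** Normalize $\|v\|_K=1$ and let $N_r=\|\ell\odot v\|_{R^{\odot r}}$. We claim that
$$|v^\top(R^{\odot r}\odot F)v|\le C\Lambda\gamma\Big(\frac{N_{r+1}^2}{r+1}+\frac{N_{r+1}}{\sqrt{r+1}}+1\Big).\tag{5}$$
For $r\le1$, this follows from (4) and the Schur product theorem.

Let $r\ge2$, and take unit vectors $u_i\in\mathbb R^n$ with Gram matrix $R$. By (4), $F_{ij}=\ell_i\ell_j\,u_i^\top\mathsf Fu_j$ for a symmetric $\mathsf F$ with $\|\mathsf F\|_2\le C\gamma$.

Apply Lemma 2 with $\lfloor r/2\rfloor$ factors, and let $\Pi_k$ be multiplication by the indicator that the maximizing index is $k$. These are orthogonal projections that sum to the identity. Set
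$$\chi_i=a_i\otimes u_i^{\otimes\lceil r/2\rceil},\qquad Y_k=\sum_iv_i\ell_i\,(\Pi_k\chi_i)\otimes u_i .$$
With $\mathsf F$ acting on the last factor,
$$\sum_k\|Y_k\|^2=N_{r+1}^2,\qquad v^\top(R^{\odot r}\odot F)v=\sum_k\langle Y_k,\mathsf FY_k\rangle .$$
Let $\pi_k=u_ku_k^\top$ also act on the last factor. Since $F_{kk}=0$, we have $\pi_k\mathsf F\pi_k=0$. Hence the left side of (5) is at most
$$C\gamma\sum_k\|(I-\pi_k)Y_k\|^2+2N_{r+1}\Big(\sum_k\|\pi_k\mathsf FY_k\|^2\Big)^{1/2}.\tag{6}$$
Put $\varrho=C\sqrt{\Lambda/r}$. By Lemma 2, $\|\Pi_k\chi_i\|\le\nu$ whenever $\rho_{ik}>\varrho$.

*The first sum in (6).* Let $\mathsf N_k$ be the sum of the copies of $I-\pi_k$ acting on each of the last $r'=\lceil r/2\rceil+1$ factors. The tensor $Y_k$ is symmetric in these factors, so
$$r'\|(I-\pi_k)Y_k\|^2=\langle Y_k,\mathsf N_kY_k\rangle .$$
The spectral measure of $\mathsf N_k$ at $u_i^{\otimes r'}$ is $\mathrm{Bin}(r',1-R_{ik}^2)$. If $\rho_{ik}\le\varrho$, its mean is $O(\Lambda)$, so its mass above a suitable $C\Lambda$ is at most $\nu^2$. The component of $Y_k$ with $\mathsf N_k>C\Lambda$ thus has norm at most $C\nu\|v\|_1$. Since $\mathsf N_k\preceq r'I$, the first sum is at most $C\Lambda N_{r+1}^2/r$ plus a negligible error.

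*The second sum in (6).* It equals $\|\sum_iv_i\Theta_i\|^2$, where $\Theta_i=\sum_k\ell_k^{-1}F_{ki}\Pi_k\chi_i$. The identity $F_{ki}=-\frac12(e_i-e_k)^\top F(e_i-e_k)$ and (4) give
$$|F_{ki}|\le C\eta\rho_{ki}^2,\qquad|F_{ki}-F_{kj}|\le C\eta\rho_{ij}(\rho_{ki}+\rho_{kj}).$$
Therefore $\|\Theta_i\|\le C\eta(\varrho^2+\sqrt n\,\nu)$. If $\rho_{ij}>\varrho$, this already bounds $\|\Theta_i-\Theta_j\|$ by $C\eta(\varrho\rho_{ij}+\sqrt n\,\nu)$.

Suppose $\rho_{ij}\le\varrho$. The indices $k$ with $\rho_{ki}>2\varrho$ contribute at most $C\eta\sqrt n\,\nu$ to $\|\Theta_i-\Theta_j\|$. The others contribute at most
$$C\eta\big(\varrho\rho_{ij}+\varrho^2\|\chi_i-\chi_j\|\big),\qquad\text{where }\|\chi_i-\chi_j\|^2=2(1-R_{ij}^r)\le Cr\rho_{ij}^2 .$$

So $(\Theta_i)$ is $C\eta(\Lambda/\sqrt r+\nu\sqrt{n/\lambda_*})$-regular. Since $\eta\|v\|_{\rm KR}\le\gamma$ and $N_{r+1}\le C\|v\|_1$, this proves (5).

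**(3) Summation.** Write $1/(1-sQ'(x))=\sum_js^jQ'(x)^j=\sum_rp_rx^r$. The series $Q'$ generates a probability distribution with masses $O((r+1)^{-3/2})$. If $j$ integers sum to $r$, one of them is at least $r/j$. The coefficient of $x^r$ in $(Q')^j$ is therefore at most $Cj^{5/2}(r+1)^{-3/2}$ for $j\ge1$. Hence $0\le p_r\le C(r+1)^{-3/2}$.

Next, $\sum_rq_rN_r^2=\|v\|^2_{\mathcal K(A)}\le2$. Also $\ell\ell^\top/\pi\preceq\mathcal K(A)\preceq CA$, so $\mathbf 1\mathbf 1^\top\preceq CR$ and $N_r\le CN_{r+1}$. This controls the odd indices and gives $\sum_{r\ge1}r^{-5/2}N_r^2\le C$.

Sum (5) against $p_r$ and use Cauchy–Schwarz for the middle term. We get $|v^\top Vv|\le C\Lambda\gamma$, and so $\pm\dot D\preceq C\Lambda\gamma K$. For $\gamma\le c/\Lambda$, the path stays in a compact subset of the open set and reaches $\tau=1$.

It remains to show that $D_1=\Delta$. This is immediate for $s=0$. For $s>0$, both matrices give a solution of $A-s\mathcal K(A)=\Sigma-sK+sE$. The diagonal of this equation determines $\ell$. Its other entries then determine $R$, because $x-sQ(x)$ is strictly increasing. ∎

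## E PROOF FOR SECTION 4.3

It suffices to prove the bounds with $C\gamma$ in place of $\gamma$, for $\gamma$ below a small constant. We use $O(n^4)$ events, each failing with probability $O(\nu)$, and work on their intersection.

### E.1 Reduction to low dimension

Let $z_i$ now denote the columns of $Z_s$. The preactivations can be written as
$$h_{ki}=g_k^\top y_i,\qquad y_i=\big(\sqrt{2s/m}\,z_i,\ (2\Sigma-2sK)^{1/2}e_i\big),$$
where $g_k$ are the rows of a standard Gaussian $m\times(m+n)$ matrix $\Gamma$. Note that $y_i^\top y_j=2(A_s)_{ij}$ and $\|y_i\|_2\ge1$.

We may assume that $\|W\|_2\le\kappa$, that $\|\Gamma\|_2\le C\sqrt m$, and that $\|J_s\alpha\|_2\le C\sqrt m$ for all atoms. By contraction, $(y_i)$ is then $C$-regular. This remains true if $\phi$ is replaced by a $\kappa^{-1/4}$-Lipschitz activation that vanishes at zero.

**Lemma 7.** Fix $p\le2n$ of the vectors $y_i$, possibly for different such activations. There is a random matrix $O$ with $d'\le Cp\Lambda$ orthonormal columns such that the vectors $\xi_k=O^\top g_k$ are i.i.d. standard Gaussian. On the event above, each chosen $y_i$ is within $\nu$ of the range of $O$.

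*Proof.* Run $C\Lambda$ fixed-point iterations from $z_i=0$. The iterate $y_i^{(0)}$ is deterministic, and $y_i^{(l+1)}$ is a function of $\Gamma y_i^{(l)}$. Apply Gram–Schmidt to the iterates in order of $l$. When an iterate lies in the current span, add a new direction by a fixed rule.

Each column $o_j$ is a function of $\Gamma o_1,\dots,\Gamma o_{j-1}$. So $\Gamma o_j$ is standard Gaussian and independent of these vectors. Contraction gives the last assertion. ∎

Projecting the $y_i$ onto the range of $O$ moves the preactivations negligibly. We can therefore apply uniform bounds to the i.i.d. sample $(\xi_k)$, and evaluate them at the random parameters $O^\top y_i$. For indicator functions, we shift the thresholds by that negligible amount.

Take $p=2$ for each pair of inputs. Then $\max_k\|\xi_k\|_2\le C\sqrt\Lambda$, so every row $(h_{ki})_i$ is $b$-regular with $b=C\sqrt\Lambda$. For an independent standard Gaussian $g$, the vector $(g^\top y_i)_i$ is also $b$-regular, except with probability $\nu$.

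For a function $F$, write $\|F\|_m^2=\frac1m\sum_kF(g_k)^2$ and $\|F\|^2=\mathbb E_gF(g)^2$, with the $y_i$ held fixed. Put $f_v(g)=\sum_iv_i\phi(g^\top y_i)$. Then $\|f_v\|_m^2=v^\top G_sv$ and $\|f_v\|^2=v^\top\mathcal K(A_s)v$. We will prove that
$$\big|\|f_v\|_m^2-\|f_v\|^2\big|\le C\gamma\qquad\text{whenever }\|v\|_K^2+\|f_v\|^2\le1 .\tag{7}$$
This says $\pm E_s\preceq C\gamma(K+\mathcal K(A_s))$. It implies $K+\mathcal K(A_s)\preceq2(K+G_s)$, and hence the matrix bound in Theorem 5.

### E.2 The atom bound and case (a)

Take a $\nu$-net, containing $0$, of the ball of radius $C$ in $\mathbb R^{d'}$. Form a dictionary from the functions
$$\xi\mapsto\big(\phi(\xi^\top u)-\phi(\xi^\top u')\big)/\rho,\qquad\text{clipped to }[-2b,2b],$$
where $u,u'$ lie in the net and $\rho$ is $1$ or some $\rho_{ij}$ with $i\ne j$. Its size $N$ satisfies $\log N\le Cp\Lambda^2$.

For each atom $\alpha$ supported on the chosen inputs, $f_\alpha$ is negligibly close to a dictionary element in both norms. Indeed, rounding costs $C\nu/\sqrt{\lambda_*}$, and $b$-regularity makes the effect of clipping negligible.

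For two atoms, take $p\le4$. Hoeffding's inequality and a union bound over pairs of dictionary elements give
$$|\alpha^\top E_s\beta|\le C\Lambda^2/\sqrt m\le\gamma/\sqrt L .$$
This holds under either width condition.

In case (a), take $p=n$. The dictionary then meets the hypothesis of Lemma 4. By Theorem 3, every $v$ in (7) has a decomposition into atoms with $\|\theta\|_1^2\le L$. This proves (7).

### E.3 Case (b)

Assume $A_s\succeq\Sigma/4$. Put $M=n\Lambda/\gamma$, so that $m\ge M^{100}$, and define
$$t_0=M^{10}/m,\qquad t_1=M^{22}/m,\qquad t_2=M^{24}/m .$$
Let $f=f_v$ be as in (7). Write $f^t(g)=\mathbb Ef(g+t\zeta)$ with $\zeta$ standard Gaussian, and define $\phi_t$ from $\phi$ in the same way. Jensen's inequality and homogeneity give $\|f^{t_0}\|\le2$. Set $\psi=f-f^{t_0}$.

**(1) The smooth part.** Use Lemma 7 with $p=n$, so that $\|\xi_k\|_2\le M$ for all $k$. Write $f(\xi)=\sum_iw_i\phi(\xi^\top u_i)$, with unit vectors $u_i$ of Gram matrix $R$. Fix $\xi$ with $\|\xi\|_2\le M$, and let $t\le M$.

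The function $\phi_t-\phi_{2t}$ is even. It is the Gaussian smoothing at scale $t$ of $\phi-\phi_{\sqrt3t}$, which is bounded by $t$. So for every $\tau\ge\tau_0:=M^2/t^2$, the value $(\phi_t-\phi_{2t})(\xi^\top u)$ is the mean under $\mathcal N(u,I/(2\tau))$ of a function bounded by $t$ that does not depend on $u$.

Apply Lemma 1 to the square roots of these densities at the $2n$ points $\pm u_i$, with weights $w_i/2$. Their squared inner products are $e^{\tau(\pm R_{ij}-1)}$, so
$$|f^t(\xi)-f^{2t}(\xi)|^2\le2nt^2\sum_{r\text{ even}}e^{-\tau}\frac{\tau^r}{r!}\|w\|^2_{R^{\odot r}} .$$
Average over $\tau\in[\tau_0,2\tau_0]$. The Poisson weight averages to at most $C\tau_0^{3/2}q_r$. This is clear for $r=0$, and for $r\ge2$ it follows from $\int_0^\infty e^{-\tau}\tau^{r-5/2}d\tau/r!\asymp r^{-5/2}$. Since $\sum_rq_r\|w\|^2_{R^{\odot r}}=2\|f\|^2$, we get
$$|f^t(\xi)-f^{2t}(\xi)|\le CM^2/\sqrt t .$$
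For $t\in(M,2M]$, Cauchy–Schwarz gives $|f^t(\xi)|=t|\mathbb Ef(\zeta+\xi/t)|\le CM$. Summing over dyadic scales yields
$$|f^{t_0}(\xi)|\le C\sqrt m/M^3 .$$

Wherever the preactivations are $b$-regular, we also have $|f|\le b\sqrt L\le\sqrt m$. Clip $f^{t_0}$ and $f$ at these two levels; this changes all averages negligibly. Then $f^2-\psi^2=f^{t_0}(2f-f^{t_0})$ is bounded by $Cm/M^3$ and has second moment at most $Cm/M^6$.

A $\nu$-net of the admissible parameters $(v,O^\top y_1,\dots,O^\top y_n)$ has log-cardinality at most $CM^2$. Bernstein's inequality shows that the empirical and Gaussian means of $f^2-\psi^2$ differ by at most $C/M$, uniformly over the parameters. It therefore remains to prove (7) with $\psi$ in place of $f$.

**(2) Separation into clusters.** We have $\psi=\sum_iv_i\psi_i$, where $\psi_i(g)=(\phi-\phi_{t_0\|y_i\|})(g^\top y_i)$. The function $\psi_i$ is bounded by $Ct_0$, and by $\nu$ when $|g^\top y_i|>bt_0$. It is 1-Lipschitz in each of $g^\top y_i$ and $\|y_i\|_2$.

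Join $i$ and $j$ when $\rho_{ij}\le t_1$, and call the connected components *clusters*. Each cluster has diameter at most $nt_1$. The *local atoms* are the vectors $e_i/t_1$, together with the vectors $(e_i-e_j)/\rho_{ij}$ for $i,j$ in one cluster.

Splitting the atoms that join two clusters gives $v=\sum_\alpha\theta_\alpha\alpha$ over local atoms, with $\|\theta\|_1\le2\sqrt L$. For a local atom, $\psi_\alpha=\sum_i\alpha_i\psi_i$ is bounded by $Cb$ wherever the preactivations are $b$-regular.

Let $i,j$ lie in different clusters. Since $A_s\succeq\Sigma/4$, the sine of the angle between $y_i$ and $y_j$ is at least $ct_1$. The set where $|g^\top y_i|$ and $|g^\top y_j|$ are both at most $2bt_0$ thus has Gaussian measure at most $Cb^2t_0^2/t_1\le1/m$. By Lemmas 5 and 7 with $p=2$, at most $C\Lambda^2$ neurons have both $|h_{ki}|$ and $|h_{kj}|$ at most $bt_0$.

Functions $\psi_\alpha$ from different clusters consequently have inner product $O(\Lambda^3/m)$ in both norms. For a cluster $\mathcal C$, let $\psi^{\mathcal C}=\sum_{i\in\mathcal C}v_i\psi_i$, and let $\theta^{\mathcal C}$ be the corresponding part of $\theta$. In both norms,
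$$\|\psi\|^2=\sum_{\mathcal C}\|\psi^{\mathcal C}\|^2+O(\Lambda^3L/m).$$
The error is $O(\gamma)$, and $\|\psi\|\le3$. So it suffices to prove, for each cluster,
$$\big|\|\psi^{\mathcal C}\|_m^2-\|\psi^{\mathcal C}\|^2\big|\le C\gamma\big(\|\psi^{\mathcal C}\|^2+\|\theta^{\mathcal C}\|_1^2/L+1/n\big).\tag{8}$$

**(3) Silencing the neurons near the kink.** Fix $\mathcal C$. We mark with a tilde the network that has the same weights and the activation
$$\tilde\phi(x)=\min\{\phi(x),\ \kappa^{-1/4}\phi(x-t_2)\}.$$
This activation vanishes exactly for $x\le t_2$. It differs from $\phi$ by at most $t_2$, and only on $[0,Ct_2]$.

By Lemmas 5 and 7, for each $i$ only $O(mt_2)$ neurons have $|h_{ki}|\le Ct_2$. Contraction gives $\|\tilde y_i-y_i\|_2\le Ct_2^{3/2}$. Lemma 7, applied to this pair of vectors, then gives $|\tilde h_{ki}-h_{ki}|\le Cbt_2^{3/2}$ for all $k$.

Thus $\tilde\psi_i-\psi_i$ is $O(bt_2^{3/2})$ on the sample, and is negligible unless $|h_{ki}|\le t_2$. Its empirical norm is at most $Cbt_2^2$. Gaussian tail bounds give the same estimate for its Gaussian norm.

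Since $\|v\|_1\le\sqrt{n/\lambda_*}\le m^{3/2}$, the functions $\tilde\psi^{\mathcal C}$ and $\psi^{\mathcal C}$ are within $M^{49}/\sqrt m\le\gamma/n$ of each other in both norms. We may therefore prove (8) for $\tilde\psi^{\mathcal C}$.

Define the convex set and the set of *silent* neurons
$$\Omega=\{g:\ g^\top\tilde y_i\le t_2\text{ for all }i\in\mathcal C\},\qquad S=\{k:\ g_k\in\Omega\}.$$
If $g\notin\Omega$ has $b$-regular preactivations, then $g^\top\tilde y_i>t_2-bnt_1>bt_0$ for all $i\in\mathcal C$. Hence the part of $\tilde\psi^{\mathcal C}$ outside $\Omega$ is negligible in both norms, and $\Omega$ has Gaussian measure $\omega\ge1/3$. Lemmas 5 and 7 with $p=|\mathcal C|$ give $\big||S|/m-\omega\big|\le\gamma$.

Consider the dictionary of functions $\tilde\psi_\alpha$, for the local atoms of $\mathcal C$, clipped at $Cb$. It has at most $n^2$ elements. Call the outcome *bad* if $|S|\ge m/4$ and the conclusion of Lemma 4 fails for this dictionary, the sample $(g_k)_{k\in S}$, and the Gaussian law conditioned on $\Omega$. If the outcome is not bad, multiplying that conclusion by $|S|/m$ proves (8).

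**(4) Independence of the silent neurons.** Fix $S_0\subseteq[m]$. Run the modified network on the inputs in $\mathcal C$, holding the neurons of $S_0$ at zero. Its equilibrium, its set $\Omega_0$ and its dictionary depend only on the rows of $\Gamma$ outside $S_0$. Let $\mathcal A(S_0)$ be the event that:

- the rows of $W$ outside $S_0$ form a matrix of norm at most $\sqrt\kappa$;
- $g_k\notin\Omega_0$ for every $k\notin S_0$;
- $g_k\in\Omega_0$ for every $k\in S_0$.

When $\|W\|_2\le\sqrt\kappa$, the modified layer is a contraction. Uniqueness then shows that $\mathcal A(S_0)$ holds exactly when $S=S_0$, and that the two equilibria agree in that case.

Condition on $\mathcal A(S_0)$ and on the rows outside $S_0$. The remaining rows are i.i.d. Gaussians conditioned on $\Omega_0$. Denote their joint law by $\mu$. Since $m\ge C\gamma^{-2}\Lambda^4L$, Lemma 4 gives $\mu(\text{bad})\le\nu$, where badness refers to $S_0$, $\Omega_0$ and their dictionary. We claim that
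$$\mu(\text{bad},\ \|W\|_2\le\kappa)\le2\nu\,\mu(\|W\|_2\le\sqrt\kappa).$$
This is clear if the probability on the right exceeds $1/2$. Otherwise it follows from Lemma 6, because $\|W\|_2$ is a $C/\sqrt m$-Lipschitz function of the rows and $e^{-cm}\le\nu$.

Integrate and sum over $S_0$. The events $\mathcal A(S_0)\cap\{\|W\|_2\le\sqrt\kappa\}$ are disjoint, so
$$\mathbb P(\text{bad},\ \|W\|_2\le\kappa)\le2\nu .$$
This establishes (8), hence (7), and completes the proof of Theorem 5. ∎
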